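\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem*{problem}{Problem Statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Dimension-Free Depth of Residual Flows\\ in KL Divergence and Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual flows are compositions of blocks $\Id+f$ in which $f$ is a contraction. We determine how many $\frac12$-Lipschitz blocks are needed to approximate a target distribution from a Gaussian source in KL divergence and in total variation. With $N$ blocks, the KL error is at most $(2/3)^N$ times the relative Fisher information of the target. If the target only has a finite R\'enyi divergence of some order $\alpha>1$ from the source, both errors still decay exponentially in $N$, with no smoothness assumption. These bounds do not depend on the dimension, and their exponential rates are optimal in the worst case. We also give necessary and sufficient conditions for an individual target to be approximable to error $\delta$ with $O(\log\frac1\delta)$ blocks.
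\end{abstract}

\section{Introduction}

A normalizing flow models data as the image of a simple source, usually the standard Gaussian $\gamma$, under an invertible map. In a residual flow \citep{behrmann2019,chen2019}, this map is a composition of blocks $\Id+f$, and each $f$ is a contraction so that the block can be inverted. The model is trained by maximum likelihood, which minimizes the KL divergence from the target to the model.

A single block can stretch or compress space only by a bounded factor. It is therefore natural to ask which targets can be fitted, and at what depth. \citet{kong2021} gave depth bounds in maximum mean discrepancy (MMD) for certain kernels with finitely many features. Such a discrepancy compares finitely many moments and does not control the likelihood. They left open a theory for integral probability metrics and $f$-divergences.

In this paper, we develop this theory, in their model, for the KL divergence, total variation (TV) and the R\'enyi divergences. Our results are as follows.
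\begin{itemize}
\item For every target $p$ on $\R^d$, some flow $F$ with $N$ blocks satisfies
\[\KL(p\,\|\,F\#\gamma)\le(2/3)^N\,\FI(p),\]
where $\FI$ is the Fisher information relative to $\gamma$ (\textbf{Theorem} \ref{thm:fisher}). This is a logarithmic Sobolev inequality whose constant improves geometrically with depth.
\item Smoothness is not needed. If the R\'enyi divergence $D_\alpha(p\|\gamma)$ is at most $R$ for some $\alpha>1$, then $O_\alpha(R+\log\frac1\delta)$ blocks reach error $\delta$ in KL and TV, in every dimension (\textbf{Theorem} \ref{thm:renyi}). For example, $\log_{3/2}\frac1\delta+O(1)$ blocks suffice for the Gaussian conditioned on an arbitrary Borel set of measure $\frac12$.
\item The worst-case depth over this class is asymptotic to
\[\max\left\{\frac1{\log(3/2)},\ \frac{\alpha}{(\alpha-1)\log2}\right\}\log\frac1\delta\]
as $\delta\to0$ (\textbf{Theorem} \ref{thm:lower} and \textbf{Corollary} \ref{cor:depth}).
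\item A fixed target admits depth $O(\log\frac1\delta)$ in KL if and only if it has a finite second moment and a density in $L^{1+\eta}$ for some $\eta>0$. A similar characterization holds in TV (\textbf{Theorem} \ref{thm:char}).
\end{itemize}

The main difficulty is that these divergences depend on the Jacobian determinant of the flow. The exact transport map of a rough target need not be Lipschitz. Smoothing the target at a fixed scale does not help, because its density may oscillate at a much smaller scale. Our construction instead keeps the optimal transport map unchanged on most of the space, and modifies it elsewhere by taking a convex envelope. We show that the modified region has small Gaussian measure and that the model density stays bounded below on it. Both estimates come from the concavity of the log-likelihood as a function of the transport potential, and neither involves the dimension. The outcome is a pointwise lower bound on the model density that holds for every target density (\textbf{Theorem} \ref{thm:pointwise}).

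\section{Related Work}

The closest work is \citet{kong2021}, whose definition of residual flows we adopt. For a different model, \citet{cheng2023} prove that $O(\log\frac1\delta)$ proximal steps in Wasserstein space reach KL error $\delta$. Their steps are not required to be contractive perturbations of the identity, so their bound does not apply to the depth studied here. \citet{bartlett2018} factor smooth bi-Lipschitz maps into near-identity maps, with bounds that depend on the smoothness of the map.

Universality in strong metrics is known for several related classes. For neural ODEs and other invertible networks, it has been established in TV \citep{ishikawa2023,ruiz2024,alvarez2026}. \citet{alvarez2024} prove it in KL, and in R\'enyi divergences of order at most one, for targets with Gaussian-dominated tails. They count single-neuron pieces, and their count is exponential in $d$. \citet{iske2026} show that bi-Lipschitz images of a Gaussian are dense in TV among all densities, and obtain KL convergence for Gaussian convolutions of compactly supported measures. Thus qualitative universality in TV is not new. Our contribution is the optimal depth, its independence of dimension and smoothness, and the characterization of logarithmic depth.

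On the negative side, bounded Lipschitz constants limit the distributions that a flow can approximate \citep{cornish2020,verine2021,salmona2022}. Two of our three lower bounds adapt arguments from these papers. All three hold for arbitrary bi-Lipschitz maps. Since our upper bounds match them, the residual structure costs nothing, in the worst-case exponential rate, beyond the Lipschitz constants it implies.

In optimal transport, dimension-free Lipschitz bounds for exact transport maps are known under convexity assumptions \citep{caffarelli2000} and for log-Lipschitz perturbations of the Gaussian \citep{fathi2024,gwozdz2026}. For densities that are merely bounded above and below, an exact bi-Lipschitz transport may not exist \citep{burago1998,mcmullen1998}. \citet{ambrosio2018} give dimension-free Lipschitz approximations of Sobolev functions outside sets of small Gaussian measure. We need an approximation that also preserves convexity and a lower bound on the Jacobian.

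Our proofs borrow four ideas: displacement interpolation and its concavity \citep{mccann1997}; an inequality of \citet{donsker1975}; the contact-set method of Alexandrov, Bakelman and Pucci, as used by \citet{cabre2008} and, for weighted measures, by \citet{wang2013}; and the comparison between the Hessians of a function and of its convex envelope \citep{all1997}.

\section{Preliminaries}

We identify a distribution with its density when it has one. Logarithms are natural, $\log_+=\max(\log,0)$, and $F\#q$ is the law of $F(z)$ for $z\sim q$. For a target density $p$, we write $r=p/\gamma$.

\begin{definition}[Divergences]
For distributions $p,q$ on $\R^d$ and $1<\alpha<\infty$, let $\TV(p,q)=\sup_A|p(A)-q(A)|$ and
\[\KL(p\|q)=\E_p\log\frac pq,\qquad D_\alpha(p\|q)=\frac1{\alpha-1}\log\E_p\Big(\frac pq\Big)^{\alpha-1},\qquad D_\infty(p\|q)=\log\operatorname*{ess\,sup}\frac pq.\]
These three quantities are infinite unless $p\ll q$. The relative Fisher information is $\FI(p)=4\,\E_\gamma\|\nabla\sqrt r\|^2$ if $\sqrt r\in W^{1,2}(\gamma)$, and is infinite otherwise.
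\end{definition}

Recall that $D_\alpha$ is nondecreasing in $\alpha$ and is at least $\KL$, and that $\KL(p\|\gamma)\le\frac12\FI(p)$ \citep{gross1975}. If $\KL(p\|\gamma)<\infty$, then $p$ has a finite second moment.

\begin{definition}[Residual flows, \citealp{kong2021}]
Let $\cF_N$ be the set of maps $(\Id+f_N)\circ\cdots\circ(\Id+f_1)$ with $f_i:\R^d\to\R^d$ and $\Lip(f_i)\le\frac12$. The best errors at depth $N$ are
\[\KL_N(p)=\inf_{F\in\cF_N}\KL(p\,\|\,F\#\gamma),\qquad\TV_N(p)=\inf_{F\in\cF_N}\TV(p,F\#\gamma).\]
\end{definition}

Both errors are nonincreasing in $N$. They do not change if the $f_i$ must be ReLU networks (\textbf{Proposition} \ref{prop:relu}). Throughout the paper, $N\ge1$ and
\[K=2^N,\qquad L=(3/2)^N.\]
Every $F\in\cF_N$ is a bijection of $\R^d$ with
\begin{equation}\label{eq:bilip}
\Lip(F)\le L,\qquad\Lip(F^{-1})\le K.
\end{equation}

\begin{problem}
For which targets $p$ do $\KL_N(p)$ and $\TV_N(p)$ tend to zero, and how large must $N$ be for them to fall below a given $\delta$?
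\end{problem}

We use the following published results on optimal transport.

\begin{fact}\label{fact:ot}
Let $g$ be a smooth positive density on $\R^d$ with finite second moment.
\begin{enumerate}
\item[(a)] There is a smooth convex function $u$, the Brenier potential, with $\nabla u\#g=\gamma$ and $g=\gamma(\nabla u)\det\nabla^2u$ everywhere \citep{brenier1991,cordero2019}.
\item[(b)] If $-\nabla^2\log g\preceq\kappa^2I$ for some $\kappa>0$, then $\nabla^2u\preceq\kappa I$ \citep{caffarelli2000,chewi2023}.
\end{enumerate}
\end{fact}

\section{A Bound with Fisher Information}\label{sec:fisher}

In this section, we first reduce the construction of a residual flow to the construction of a convex function with bounded Hessian. We then apply the reduction to a smoothed target. The first lemma shows that, for gradients of convex functions, the necessary condition \eqref{eq:bilip} is also sufficient.

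\begin{lemma}\label{lem:factor}
Let $\varphi:\R^d\to\R$ have a Lipschitz gradient and satisfy $2^{-N}I\preceq\nabla^2\varphi\preceq(3/2)^NI$ almost everywhere (a.e.). Then $\nabla\varphi\in\cF_N$.
\end{lemma}

To keep track of the likelihood, we use the following quantity.

\begin{definition}
At a point $x$ where a function $u$ has a positive semidefinite Hessian, let
\[\ell_u(x)=\tfrac12\|x\|^2-\tfrac12\|\nabla u(x)\|^2+\log\det\nabla^2u(x)\ \in[-\infty,\infty).\]
\end{definition}

In \textbf{Fact} \ref{fact:ot}, we have $\ell_u=\log(g/\gamma)$. The value $\ell_u(x)$ is a concave function of the pair $(\nabla u(x),\nabla^2u(x))$, and it vanishes for $u=\frac12\|\cdot\|^2$. Averaging a potential with this quadratic therefore gives a lower bound on the Hessian at a small cost in likelihood.

\begin{lemma}\label{lem:flow}
Let $u$ be convex with $K$-Lipschitz gradient. There is an $F\in\cF_N$ with $F^{-1}\in\cF_{2N}$ such that $q=F\#\gamma$ satisfies
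\[\log\frac q\gamma\ge\Big(1-\frac1L\Big)\ell_u\quad\text{a.e.}\]
\end{lemma}

It remains to bound the Hessian from above. Let $p_t$ be the law of $e^{-t}x+\sqrt{1-e^{-2t}}\,z$ for independent $x\sim p$ and $z\sim\gamma$. \textbf{Fact} \ref{fact:ot}(b) applies to $p_t$. The cost of replacing $p$ by $p_t$ is controlled by an inequality of \citet{donsker1975}, whose short proof we include.

\begin{lemma}\label{lem:dv}
For every $t>0$, $\KL(p\|p_t)\le\frac t4\FI(p)$.
\end{lemma}

Combining the three lemmas gives our first depth bound.

\begin{theorem}\label{thm:fisher}
For every $d$, every $N\ge1$ and every density $p$ on $\R^d$,
\[\KL_N(p)\le\Big(\frac23\Big)^N\KL(p\|\gamma)+\frac{\FI(p)}{6\cdot4^N}\le\Big(\frac23\Big)^N\FI(p).\]
\end{theorem}

The proof is in Section \ref{app:fisher}. In particular, a target whose Fisher information is polynomial in $d$ needs only $O(\log\frac d\delta)$ blocks, however many modes it has.

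\section{A Bound without Smoothness}\label{sec:rough}

In this section, we allow $p$ to be an arbitrary density. We mix $p$ with a small amount of $\gamma$ and take the Brenier potential $u$ of the mixture. We then replace $u$ by the smallest function $\bar u\ge u$ for which $\frac K2\|\cdot\|^2-\bar u$ is convex. The next lemma, which is the main step of the paper, controls the effect of this replacement. Its bounds do not depend on $d$ or on any derivative of $g$.

\begin{lemma}\label{lem:envelope}
Let $0<\epsilon<1$, and let $g\ge\epsilon\gamma$ be a smooth density with finite second moment. There are a convex function $\bar u$ with $K$-Lipschitz gradient and a closed set $\Gamma$ such that
\begin{enumerate}
\item[(a)] $\gamma(\Gamma)\ge\epsilon^{1/(K-1)}$;
\item[(b)] $\ell_{\bar u}\ge\log(g/\gamma)$ a.e.\ on $\Gamma$;
\item[(c)] $\ell_{\bar u}\ge\log\epsilon$ a.e.\ on $\R^d$.
\end{enumerate}
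\end{lemma}

Together with \textbf{Lemma} \ref{lem:flow}, this gives a pointwise guarantee for every density.

\begin{theorem}\label{thm:pointwise}
Let $p=r\gamma$ be any density on $\R^d$, let $N\ge1$ and let $0<\epsilon<1$. There are an $F\in\cF_N$ with $F^{-1}\in\cF_{2N}$ and a Borel set $B$ with
\[\gamma(B)\le\frac{\log(1/\epsilon)}{2^N-1}\]
such that $q=F\#\gamma$ satisfies
\[\frac q\gamma\ge(1-\epsilon)\,r^{1-(2/3)^N}\ \text{ a.e.\ outside }B,\qquad\frac q\gamma\ge\epsilon\ \text{ a.e.\ on }\R^d.\]
\end{theorem}

The proof is in Section \ref{app:pointwise}. Integrating these inequalities bounds the errors in terms of the upper tail of the likelihood ratio.

\begin{lemma}\label{lem:tail}
Take $\epsilon=1/L$ in \textbf{Theorem} \ref{thm:pointwise}. For every $M\ge1$,
\begin{align}
\TV(p,q)&\le\frac{1+\log M}L+\frac{NM}K+p(r>M),\label{eq:tv}\\
\max\{\KL(p\|q),\TV(p,q)\}&\le\frac{3+\KL(p\|\gamma)}L+\frac{NM}K\log(LM)+\E_p\big[\one_{r>M}\log(Lr)\big].\label{eq:kl}
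\end{align}
\end{lemma}

A R\'enyi divergence controls this tail, which yields our main depth bound.

\begin{theorem}\label{thm:renyi}
Let $1<\alpha\le\infty$ and $\theta=1-1/\alpha$. Let $p$ be a density on $\R^d$ with $D_\alpha(p\|\gamma)\le R$.
\begin{enumerate}
\item[(a)] For every $N\ge\max\{1,R/\log2\}$,
\[\max\{\KL_N(p),\TV_N(p)\}\le(3+R)\Big(\frac23\Big)^N+\frac{3N^2}\theta\Big(\frac{e^R}{2^N}\Big)^\theta.\]
\item[(b)] Let $1<\beta<\alpha$ and $0<\delta\le\frac12$. There is an $F\in\cF_N$ with $N\le C_{\alpha,\beta}\,(R+\log\frac1\delta)$ and $D_\beta(p\,\|\,F\#\gamma)\le\delta$. The constant depends only on $\alpha$ and $\beta$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:renyi}. Part (a) also bounds the squared Hellinger distance and the Jensen--Shannon divergence, which are at most constant multiples of TV. Part (b) with $\beta=2$ bounds the $\chi^2$ divergence.

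When $R$ is large, the two constructions can be composed. Fix $0<t\le\frac12$ and take enough blocks that $K^2\ge1/(1-e^{-2t})$ and $L\ge R$. The construction of Section \ref{sec:fisher} gives a flow $F_1$ with $F_1\#\gamma\ge p_t^{1-1/L}\gamma^{1/L}$; see \eqref{eq:geomean}. By H\"older's inequality, $D_\alpha(F_1^{-1}\#p\,\|\,\gamma)=D_\alpha(p\,\|\,F_1\#\gamma)\le D_\alpha(p\|p_t)+1$. Applying \textbf{Theorem} \ref{thm:renyi} to $F_1^{-1}\#p$ then reaches error $\delta$ at total depth
\[O_\alpha\Big(D_\alpha(p\|p_t)+\log\frac{2+R}{t\delta}\Big).\]
Thus only the divergence of the target from its slightly noised version enters linearly.

\section{Matching Lower Bounds}

In this section, we show that the factors $(2/3)^N$ and $2^{-\theta N}$ and the threshold $R/\log2$ are all necessary.

\begin{theorem}\label{thm:lower}
Let $\mathcal E_N(p)$ be the infimum of $\min\{\KL(p\,\|\,F\#\gamma),\TV(p,F\#\gamma)\}$ over all bijections $F$ that satisfy \eqref{eq:bilip}. Fix $R>0$.
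\begin{enumerate}
\item[(a)] There are constants $c_R,C_R>0$ such that, in every dimension, some $p$ satisfies $D_\infty(p\|\gamma)\le R$, $\FI(p)\le C_R$, and $\mathcal E_N(p)\ge c_R(2/3)^N$ for all $N$.
\item[(b)] Let $1<\alpha<\infty$ and $\theta=1-1/\alpha$. There is a $c_{\alpha,R}>0$ such that, for each sufficiently large $N$, some $p$ on $\R$ satisfies $D_\alpha(p\|\gamma)\le R$ and $\mathcal E_N(p)\ge c_{\alpha,R}(N2^N)^{-\theta}$.
\item[(c)] If $R\ge1$, some $p$ on $\R$ satisfies $D_\infty(p\|\gamma)=R$ and $\mathcal E_N(p)\ge1-2^{N+1}e^{-R}$ for all $N$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:lower}. Part (a) uses a gap in the support and the isoperimetric argument of \citet{salmona2022}. Part (c) uses a narrow peak, as in \citet{verine2021}. Part (b) places a light peak at the edge of the support, where it must be filled from the Gaussian tail.

By part (a) with $R=1$, the bound $(2/3)^N\FI(p)$ in \textbf{Theorem} \ref{thm:fisher} is optimal up to a universal constant in every dimension. For \textbf{Theorem} \ref{thm:renyi}, we obtain the worst-case depth with its leading constant.

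\begin{corollary}\label{cor:depth}
Fix $1<\alpha\le\infty$ and $\theta=1-1/\alpha$. Let $N^*(R,\delta)$ be the least $N$ such that $\KL_N(p)\le\delta$ for all $d$ and all $p$ on $\R^d$ with $D_\alpha(p\|\gamma)\le R$. For fixed $R>0$ and for fixed $0<\delta<1$, respectively,
\[\lim_{\delta\to0}\frac{N^*(R,\delta)}{\log(1/\delta)}=\max\Big\{\frac1{\log(3/2)},\frac1{\theta\log2}\Big\},\qquad\lim_{R\to\infty}\frac{N^*(R,\delta)}R=\frac1{\log2}.\]
The same limits hold with $\TV_N$ in place of $\KL_N$.
\end{corollary}

The two terms in the maximum agree at $\alpha=1/\log_2(4/3)\approx2.41$. Above this order, depth is limited by how fast the blocks can open gaps. Below it, depth is limited by how fast they can concentrate mass.

\section{A Characterization of Logarithmic Depth}

We now fix one target and allow constants to depend on it. Depth $O(\log\frac1\delta)$ suffices exactly when the error decays exponentially, that is, when it is $O(e^{-cN})$ for some $c>0$. The next theorem shows that this property depends only on integrability.

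\begin{theorem}\label{thm:char}
Let $p$ be a probability measure on $\R^d$.
\begin{enumerate}
\item[(a)] $\KL_N(p)\to0$ if and only if $\KL(p\|\gamma)<\infty$. The decay is exponential if and only if $\E_p\|x\|^2<\infty$ and $p$ has a density in $L^{1+\eta}(\R^d)$ for some $\eta>0$.
\item[(b)] $\TV_N(p)\to0$ if and only if $p$ has a density. The decay is exponential if and only if, for some $\eta>0$, $\E_p\|x\|^\eta<\infty$ and $p$ has a density in $L^{1+\eta}(\R^d)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:char}. The flows we construct can be inverted with twice as many blocks, so in TV the source need not be Gaussian.

\begin{corollary}\label{cor:source}
For any two densities $q_{\mathrm{source}},p_{\mathrm{target}}$ on $\R^d$ and any $0<\delta\le\frac12$, there is a residual flow $F$ with $\TV(F\#q_{\mathrm{source}},p_{\mathrm{target}})\le\delta$. If both densities satisfy the integrability conditions in \textbf{Theorem} \ref{thm:char}(b), then $O(\log\frac1\delta)$ blocks suffice. If both have $D_\alpha(\cdot\|\gamma)\le R$, then $O_\alpha(R+\log\frac1\delta)$ blocks suffice, uniformly in $d$.
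\end{corollary}

The same flow has error $O(\delta)$ in every integral probability metric with uniformly bounded test functions, including MMD with any bounded kernel.

Finally, \citet{kong2021} allowed arbitrary Lipschitz blocks because approximation by Lipschitz networks on all of $\R^d$ was not understood. For the errors studied here, this makes no difference.

\begin{proposition}\label{prop:relu}
The values $\KL_N(p)$ and $\TV_N(p)$ are unchanged if each $f_i$ is required to be a finite ReLU network whose Lipschitz constant on $\R^d$ is at most $\frac12$.
\end{proposition}

\section{Conclusions}

We have shown that the likelihood error of residual flows decays exponentially with depth, at a dimension-free rate, when the target has finite Fisher information or finite R\'enyi divergence of some order above one relative to the Gaussian. In the worst case, no class of maps with the same bi-Lipschitz constants has a better exponential rate. We have also identified all targets for which logarithmic depth suffices in KL and in TV.

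Several questions are not answered here. Our results count blocks and do not bound their size. \textbf{Proposition} \ref{prop:relu} constrains the true Lipschitz constant of each block, which is weaker than constraining the spectral norm of each weight matrix. The reverse KL divergence used in variational inference is not covered, since it requires upper bounds on the model density. Lastly, the examples in \textbf{Theorem} \ref{thm:lower}(b) and (c) are one-dimensional, so better rates may be possible in a fixed dimension $d\ge2$.

\newpage
\appendix

\section{Omitted Proofs}

\subsection{Proof of \textbf{Lemma} \ref{lem:factor}}
\begin{proof}
For $0\le k\le N$, let $\lambda_k(s)=a_k+b_ks$ be the affine function with
\[\lambda_k(1/K)=2^{-k},\qquad\lambda_k(L)=(3/2)^k,\]
and let $G_k=a_k\Id+b_k\nabla\varphi$. Then $G_0=\Id$ and $G_N=\nabla\varphi$. The Jacobian of $G_k$ is $\lambda_k(\nabla^2\varphi)$ a.e., and its eigenvalues lie in $[2^{-k},(3/2)^k]$. Hence $G_k$ is the Lipschitz gradient of a strongly convex function, so it is a bi-Lipschitz bijection.

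For $k\ge1$, define the Lipschitz map $f_k=G_k\circ G_{k-1}^{-1}-\Id$. Bi-Lipschitz maps preserve null sets, so the chain rule gives, for a.e.\ $x$,
\[\nabla f_k(x)=\lambda_k(H)\lambda_{k-1}(H)^{-1}-I,\qquad H=\nabla^2\varphi(G_{k-1}^{-1}(x)).\]
The affine inequalities $\frac12\lambda_{k-1}\le\lambda_k\le\frac32\lambda_{k-1}$ hold at both endpoints of $[1/K,L]$, hence on the whole interval. Thus $\nabla f_k(x)$ is symmetric with eigenvalues in $[-\frac12,\frac12]$, and $\Lip(f_k)\le\frac12$. The composition of the blocks $\Id+f_k$ is $G_N$.
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:flow}}
\begin{proof}
Let $w=(1-\frac1L)u+\frac1{2L}\|\cdot\|^2$, so that $L^{-1}I\preceq\nabla^2w\preceq KI$ a.e. Its Legendre transform $w^*$ has a Lipschitz gradient and satisfies $K^{-1}I\preceq\nabla^2w^*\preceq LI$ a.e. By \textbf{Lemma} \ref{lem:factor}, $F=\nabla w^*=(\nabla w)^{-1}$ belongs to $\cF_N$. Since $[1/L,K]\subset[2^{-2N},(3/2)^{2N}]$, the same lemma gives $F^{-1}=\nabla w\in\cF_{2N}$.

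By the change of variables formula, $q=\gamma(\nabla w)\det\nabla^2w=\gamma e^{\ell_w}$ a.e. Concavity of $y\mapsto-\|y\|^2$ and of $\log\det$ gives $\ell_w\ge(1-\frac1L)\ell_u+\frac1L\cdot0$.
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:dv}}
\begin{proof}
Assume $\FI(p)<\infty$, so $\KL(p\|\gamma)<\infty$. Let $P_s$ be the Ornstein--Uhlenbeck semigroup, with generator $\mathcal L=\Delta-x\cdot\nabla$. By reversibility, $p_t=\gamma P_tr$.

Let $v$ be a positive constant plus a nonnegative smooth function of compact support, and let $w_s=\log P_sv$. Then $\partial_sw_s=\mathcal Lw_s+\|\nabla w_s\|^2$, and all three terms are bounded. Integration by parts gives
\[\frac d{ds}\E_pw_s=\E_\gamma\Big[r\|\nabla w_s\|^2-2\sqrt r\,\nabla\sqrt r\cdot\nabla w_s\Big]\ge-\E_\gamma\|\nabla\sqrt r\|^2=-\tfrac14\FI(p).\]
Therefore $\E_p\log v\le\E_p\log P_tv+\frac t4\FI(p)$. For $n,\tau>0$, this extends to $v=\min(r,n)+\tau$ by a.e.\ approximation with functions taking values in $[\tau,n+\tau]$. Hence
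\[\E_p\log\min(r,n)\le\E_p\log(P_tr+\tau)+\tfrac t4\FI(p).\]
By Jensen's inequality, $\E_p\log(P_tr+1)\le\KL(p\|\gamma)+\log2<\infty$. We may thus let $n\uparrow\infty$ and $\tau\downarrow0$ by monotone convergence. This gives $\E_p\log r-\E_p\log P_tr\le\frac t4\FI(p)$, which is the claim.
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm:fisher}}\label{app:fisher}
\begin{proof}
Assume $\FI(p)<\infty$. The density $p_t$ is smooth and positive and has a finite second moment. It is a convolution with a Gaussian of variance $\sigma^2=1-e^{-2t}$. Consequently $\log p_t(x)+\|x\|^2/(2\sigma^2)$ is the logarithm of the Laplace transform of a positive measure, and is convex. Thus $-\nabla^2\log p_t\preceq\sigma^{-2}I$.

Whenever $K\ge1/\sigma$, \textbf{Fact} \ref{fact:ot} and \textbf{Lemma} \ref{lem:flow} give an $F\in\cF_N$ such that $q=F\#\gamma$ satisfies
\begin{equation}\label{eq:geomean}
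q\ge p_t^{1-1/L}\gamma^{1/L}\quad\text{a.e.}
\end{equation}
This step uses only that $p$ has a finite second moment. By \eqref{eq:geomean} and \textbf{Lemma} \ref{lem:dv},
\[\KL(p\|q)\le\frac1L\KL(p\|\gamma)+\KL(p\|p_t)\le\frac1L\KL(p\|\gamma)+\frac t4\FI(p).\]
Choose $\sigma=1/K$. Then $t=-\frac12\log(1-4^{-N})\le\frac23\cdot4^{-N}$, which proves the first inequality. The second follows from $\KL(p\|\gamma)\le\frac12\FI(p)$.
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:envelope}}
\begin{proof}
Let $u$ be the Brenier potential from \textbf{Fact} \ref{fact:ot}(a), so that
\begin{equation}\label{eq:floor}
\ell_u=\log(g/\gamma)\ge\log\epsilon\quad\text{everywhere}.
\end{equation}
Let $h=\frac K2\|\cdot\|^2-u$, and let $\bar h$ be the largest convex function below $h$. Define
\[\bar u=\tfrac K2\|\cdot\|^2-\bar h,\qquad\Gamma=\{x:h(x)=\bar h(x)\}.\]

\emph{Step 1: $h$ grows superlinearly.} The constants in this step may depend on $d$ and $\epsilon$, and do not enter the final bounds. Fix $x$ with $s=\nabla u(x)\ne0$, and let $D$ be the unit ball centered at $x+2s/\|s\|$. For $y\in D$, the angle between $y-x$ and $s$ is at most $\pi/6$. By monotonicity of $\nabla u$,
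\[\nabla u(y)\cdot(y-x)\ge s\cdot(y-x)\ge\tfrac{\sqrt3}2\|s\|\,\|y-x\|,\]
so $\|\nabla u(y)\|\ge\frac{\sqrt3}2\|s\|$. Since $\nabla u\#g=\gamma$ and $\E_\gamma e^{\|z\|^2/3}=3^{d/2}$,
\[c\,e^{-(\|x\|+3)^2/2}\le\epsilon\gamma(D)\le g(D)\le\gamma\Big(\|z\|\ge\tfrac{\sqrt3}2\|s\|\Big)\le3^{d/2}e^{-\|s\|^2/4}.\]
It follows that $\|\nabla u(x)\|\le\sqrt2\|x\|+C$. As $K\ge2$, we get $h(x)\ge(1-2^{-1/2})\|x\|^2-C\|x\|-u(0)$. In particular, $\bar h$ is finite and continuous, and $\Gamma$ is closed.

\emph{Step 2: regularity of the envelope.} By Carath\'eodory's theorem, $\bar h(x)$ is the infimum of $\sum_it_ih(x_i)$ over convex combinations $x=\sum_it_ix_i$ of at most $d+1$ points. The infimum is attained. Indeed, along a minimizing sequence, any point with $\|x_i\|\to\infty$ has $t_i\|x_i\|\to0$ by Step 1, and can be dropped in the limit. Thus for every $x$ we can write
\begin{equation}\label{eq:rep}
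x=\sum_it_ix_i,\qquad\bar h(x)=\sum_it_ih(x_i),\qquad t_i>0,\qquad\sum_it_i=1.
\end{equation}
For any such representation,
\begin{equation}\label{eq:touch}
\bar h(x+v)\le\sum_it_ih(x_i+v)\quad\text{for all }v,\text{ with equality at }v=0.
\end{equation}
Since $\nabla^2h\preceq KI$, this gives $\bar h(x+v)+\bar h(x-v)-2\bar h(x)\le K\|v\|^2$. Hence $\bar u$ is convex. Because $\frac K2\|\cdot\|^2-\bar u=\bar h$ is also convex, $\bar u$ is differentiable with $K$-Lipschitz gradient.

\emph{Step 3: proof of (b) and (c).} Let $x$ be a point where $\bar h$ is twice differentiable, which holds a.e., and take any representation \eqref{eq:rep}. Put $y=\nabla\bar h(x)$. The tangent function $A(\xi)=\bar h(x)+y\cdot(\xi-x)$ satisfies $A\le h$ and $\sum_it_iA(x_i)=\sum_it_ih(x_i)$. So $A$ touches $h$ at every $x_i$, and $\nabla h(x_i)=y$. In terms of the potentials,
\[\nabla u(x_i)=Kx_i-y,\qquad\nabla\bar u(x)=Kx-y.\]
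The second-order condition at $v=0$ in \eqref{eq:touch} gives $\nabla^2\bar h(x)\preceq\sum_it_i\nabla^2h(x_i)$, that is,
\[\nabla^2\bar u(x)\succeq\sum_it_i\nabla^2u(x_i).\]
The function $\xi\mapsto\frac12\|\xi\|^2-\frac12\|K\xi-y\|^2$ is concave because $K\ge1$. The function $\log\det$ is increasing and concave on positive definite matrices. Therefore
\[\ell_{\bar u}(x)\ge\sum_it_i\,\ell_u(x_i).\]
With \eqref{eq:floor}, this proves (c). For $x\in\Gamma$ we may use the one-point representation $x_1=x$, which proves (b).

\emph{Step 4: proof of (a).} For each $y\in\R^d$, the function $h(\xi)-y\cdot\xi$ attains a global minimum at some $x$, by Step 1. An affine minorant of $h$ touches $h$ there, so $x\in\Gamma$ and $\nabla h(x)=y$. Thus $\nabla h(\Gamma)=\R^d$. At every point of $\Gamma$, the tangent function of $\bar h$ touches $h$ from below, so $\nabla^2h\succeq0$ on $\Gamma$.

Let $\psi=h/(K-1)$. Then $\nabla\psi(\Gamma)=\R^d$, and the area formula gives
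\begin{equation}\label{eq:area}
1\le\int_\Gamma\gamma(\nabla\psi(x))\det\nabla^2\psi(x)\,dx=\int_\Gamma e^{\ell_\psi}\,d\gamma.
\end{equation}
On the other hand, $\frac12\|\cdot\|^2=(1-\frac1K)\psi+\frac1Ku$. At points of $\Gamma$, concavity yields
\[0\ge\Big(1-\frac1K\Big)\ell_\psi+\frac1K\ell_u.\]
By \eqref{eq:floor}, $\ell_\psi\le\frac1{K-1}\log\frac1\epsilon$ on $\Gamma$. Substituting into \eqref{eq:area} gives $1\le\epsilon^{-1/(K-1)}\gamma(\Gamma)$.
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm:pointwise}}\label{app:pointwise}
\begin{proof}
Let $\tilde p$ be a smooth compactly supported density, and put $g=(1-\epsilon)\tilde p+\epsilon\gamma$. The set $B_0=\{g<(1-\epsilon)p\}$ is contained in $\{|\tilde p-p|>\epsilon\gamma\}$. Hence $\gamma(B_0)\le\|\tilde p-p\|_{L^1}/\epsilon$.

Apply \textbf{Lemma} \ref{lem:envelope} to $g$, and let $B=B_0\cup(\R^d\setminus\Gamma)$. With $b=\log(1/\epsilon)/(K-1)$,
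\[\gamma(B)\le1-e^{-b}+\|\tilde p-p\|_{L^1}/\epsilon.\]
Since $1-e^{-b}<b$, we can choose $\tilde p$ close enough to $p$ that $\gamma(B)\le b$.

Now apply \textbf{Lemma} \ref{lem:flow} to $\bar u$. Almost everywhere, $q/\gamma\ge\epsilon^{1-1/L}\ge\epsilon$. Almost everywhere outside $B$,
\[q/\gamma\ge(g/\gamma)^{1-1/L}\ge((1-\epsilon)r)^{1-1/L}\ge(1-\epsilon)\,r^{1-1/L}.\qedhere\]
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:tail}}
\begin{proof}
For $\epsilon=1/L$, we have $\gamma(B)\le N\log(3/2)/(K-1)\le N/K$. Thus
\begin{equation}\label{eq:bad}
p(B\cap\{r\le M\})\le NM/K.
\end{equation}
On $\{0<r\le M\}\setminus B$, we have $q/p\ge(1-\frac1L)M^{-1/L}\ge1-(1+\log M)/L$. Since $\TV(p,q)=\E_p(1-q/p)_+$, this and \eqref{eq:bad} prove \eqref{eq:tv}.

Both $\KL(p\|q)$ and $\TV(p,q)$ are at most $\E_p\log_+(p/q)$. As $1/L\le\frac23$, we have $-\log(1-\frac1L)\le\frac2L$. \textbf{Theorem} \ref{thm:pointwise} therefore gives
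\[\log_+\frac pq\le\frac{2+\log_+r}L+\one_B\log_+(Lr)\quad\text{a.e.}\]
Since $s\log s\ge-1$ for $s\ge0$, we have $\E_p\log_+r\le\KL(p\|\gamma)+1$. Splitting the last term at $r=M$ and using \eqref{eq:bad} proves \eqref{eq:kl}.
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm:renyi}}\label{app:renyi}
\begin{proof}
(a) Put $\rho=(e^R/K)^\theta\le1$ and $M=K\rho=K^{1/\alpha}e^{\theta R}$. Then $1\le M\le K$ and $\log(LM)\le N\log3$. Suppose $\alpha<\infty$. For $r>M$,
\[\log(Lr)=\log(LM)+\log\frac rM\le\Big(N\log3+\frac1{\alpha-1}\Big)\Big(\frac rM\Big)^{\alpha-1}.\]
Moreover, $\E_p(r/M)^{\alpha-1}\le(e^R/M)^{\alpha-1}=\rho$. The last two terms of \eqref{eq:kl} thus sum to at most
\[(N+1)\Big(N\log3+\frac1{\alpha-1}\Big)\rho\le\frac{3N^2}\theta\rho.\]
If $\alpha=\infty$, then $r\le e^R=M$ a.e., the last term of \eqref{eq:kl} vanishes, and the same bound holds. The first term is at most $(3+R)/L$.

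(b) Apply \textbf{Theorem} \ref{thm:pointwise} with $\epsilon=\delta/8$. Splitting along $B$, and then using Jensen's and H\"older's inequalities,
\begin{align*}
\E_p(p/q)^{\beta-1}&\le(1-\epsilon)^{1-\beta}\,\E_pr^{(\beta-1)/L}+\epsilon^{1-\beta}\int_Br^\beta\,d\gamma\\
&\le(1-\epsilon)^{1-\beta}e^{(\beta-1)R/L}+\epsilon^{1-\beta}e^{\beta R}\Big(\frac{\log(1/\epsilon)}{K-1}\Big)^{1-\beta/\alpha}.
\end{align*}
Let $a=(\beta-1)\delta/2$. Some $N\le C_{\alpha,\beta}(R+\log\frac1\delta)$ makes $R/L\le\delta/4$ and makes the second term at most $a$. Since $-\log(1-\epsilon)\le\delta/4$, the sum is then at most $e^a+a\le e^{2a}$. Hence $D_\beta(p\|q)\le\delta$.
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $F$ satisfy \eqref{eq:bilip}, let $q=F\#\gamma$, and let $\Phi$ be the standard normal distribution function. If $p(A)=1$, then
\begin{equation}\label{eq:support}
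\TV(p,q)\ge1-q(A),\qquad\KL(p\|q)\ge-\log q(A)\ge1-q(A).
\end{equation}

(a) Let $\chi:\R\to[0,1]$ be smooth and even, equal to $0$ on $[-a,a]$ and to $1$ outside $[-2a,2a]$. Let $p(x)\propto\chi(x_1)^2\gamma(x)$. For a small enough $a=a(R)\le1$, we have $D_\infty(p\|\gamma)\le R$. The value $\FI(p)$ is finite and does not depend on $d$.

If $\TV(p,q)\ge\frac14$, then $\KL(p\|q)\ge\frac18$ by Pinsker's inequality, and we are done. Otherwise $q$ gives mass at least $\frac14$ to each of $\{x_1\le-a\}$ and $\{x_1\ge a\}$. So $U=F^{-1}(\{x_1\le-a\})$ has $\gamma(U)\in[\frac14,\frac34]$. By Gaussian isoperimetry \citep{borell1975}, the open $(2a/L)$-neighborhood of $U$ has measure at least
\[\Phi\big(\Phi^{-1}(\gamma(U))+2a/L\big)\ge\gamma(U)+ca/L\]
for a universal $c>0$. The map $F$ sends this neighborhood into $\{x_1<a\}$. Hence $q(|x_1|<a)\ge ca/L$, and \eqref{eq:support} proves the claim.

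(b) Write $e^{(\alpha-1)R}=1+2\eta$. Fix $a\in\R$ negative enough that $A=[a+1,\infty)$ satisfies $\gamma(A)^{1-\alpha}\le1+\eta$. Let
\[J=\Big[a,\ a+\frac1{NK}\Big],\qquad m=\eta^{1/\alpha}\gamma(J)^\theta,\qquad p=(1-m)\,\gamma(\cdot\mid A)+m\,\gamma(\cdot\mid J).\]
Up to constants depending on $\alpha$ and $R$, the mass $m$ is of order $(NK)^{-\theta}$, so $m<\frac12$ for large $N$. Also
\[\E_\gamma r^\alpha\le\gamma(A)^{1-\alpha}+m^\alpha\gamma(J)^{1-\alpha}\le1+2\eta,\]
so $D_\alpha(p\|\gamma)\le R$.

Let $H^2=\int(\sqrt p-\sqrt q)^2$, and recall that $H^2\le\min\{\KL(p\|q),2\TV(p,q)\}$. It suffices to show $H^2>m/100$. Suppose not. Since $|\sqrt{p(U)}-\sqrt{q(U)}|\le H$ for every Borel set $U$, we get
\[q((-\infty,a))\le m/100,\qquad q(J)\ge m/2.\]
The map $S=F^{-1}$ is monotone, and by the symmetry of $\gamma$ we may assume it is increasing. Then $\Phi(S(a))\le m/100$ and $\Phi(S(a+\frac1{NK}))\ge m/2$. For $z\le0$, we have $(\log\Phi)'(z)\le1+|z|$ and $\Phi(z)\le e^{-z^2/2}$. As $\Lip(S)\le K$, it follows that
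\[\frac1N\ge\Phi^{-1}(m/2)-\Phi^{-1}(m/100)\ge\frac{\log50}{1+\sqrt{2\log(100/m)}}.\]
The right-hand side is of order $N^{-1/2}$, a contradiction for large $N$.

(c) Let $p=\gamma(\cdot\mid J)$, where $J$ is the centered interval with $\gamma(J)=e^{-R}$. Since $R\ge1$, we have $J\subset[-1,1]$. On $J$, the density $q$ is at most $K/\sqrt{2\pi}\le2K\gamma$. Thus $q(J)\le2Ke^{-R}$, and \eqref{eq:support} proves the claim.
\end{proof}

\subsection{Proof of \textbf{Corollary} \ref{cor:depth}}
\begin{proof}
Let $\kappa$ be the maximum in the statement, and fix $\tau>0$. For $N=\lceil(1+\tau)\kappa\log\frac1\delta\rceil$, the bound in \textbf{Theorem} \ref{thm:renyi}(a) is $o(\delta)$ as $\delta\to0$. For $N=\lceil(1+\tau)R/\log2\rceil$, it tends to zero as $R\to\infty$. This proves both upper limits.

\textbf{Theorem} \ref{thm:lower}(a) gives $\delta\ge c_R(2/3)^{N^*}$, so $N^*\to\infty$ as $\delta\to0$. For $\alpha<\infty$, part (b) then gives $\delta\ge c_{\alpha,R}(N^*2^{N^*})^{-\theta}$. These inequalities prove the first lower limit; for $\alpha=\infty$, part (a) alone suffices. Part (c) gives $2^{N^*+1}\ge(1-\delta)e^R$, which proves the second.
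\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm:char}}\label{app:char}
\begin{proof}
Constants in this proof may depend on $p$ and $d$.

\emph{Convergence.} Take $M=\sqrt K$ in \textbf{Lemma} \ref{lem:tail}. The right-hand side of \eqref{eq:tv} tends to zero for every density. Since $L\le M^2$, the last term of \eqref{eq:kl} is at most $3\E_p[\one_{r>M}\log r]$. So the right-hand side of \eqref{eq:kl} tends to zero when $\KL(p\|\gamma)<\infty$.

Conversely, by \eqref{eq:bilip}, every $q=F\#\gamma$ with $F\in\cF_N$ has a density satisfying
\begin{equation}\label{eq:upper}
q(x)\le K^d\exp\big(-\|x-F(0)\|^2/(2L^2)\big).
\end{equation}
In particular, $\TV_N(p)$ is at least the mass of the singular part of $p$. By \eqref{eq:upper}, $q$ is bounded by a multiple of a Gaussian density $\gamma'$. If $\KL(p\|q)<\infty$, then $\KL(p\|\gamma')<\infty$, so $p$ has a finite second moment. Since $\log(\gamma'/\gamma)$ is quadratic, $\KL(p\|\gamma)<\infty$ as well.

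\emph{Sufficiency for exponential decay.} We may assume $\eta\le1$. Let $k\ge1$, $s=(3/2)^k$ and $N=(d+2)k$, so that $K\ge L=s^{d+2}$. Let $p^{(s)}$ be the law of $x/s$ for $x\sim p$. The dilation by $s$ belongs to $\cF_k$. Hence each error of $p$ at depth $N+k$ is at most the corresponding error of $p^{(s)}$ at depth $N$.

The likelihood ratio $p^{(s)}/\gamma$, evaluated at $x/s$, is
\[r_s(x)=(2\pi)^{d/2}s^d\,p(x)\,e^{\|x\|^2/(2s^2)}.\]
Set $M=2(2\pi)^{d/2}s^{d+1}$. Then $\{r_s>M\}\subset A_s:=\{p>s\}\cup\{\|x\|>s\}$, and $p(A_s)\le Cs^{-\eta}$ by Markov's inequality. From \eqref{eq:tv},
\[\TV_{N+k}(p)\le C(k/s+s^{-\eta}).\]
Now suppose the second moment is finite. We have $\log_+(Lr_s)\le Ck+\log_+p+\|x\|^2/(2s^2)$. Also $\E_p(\log_+p)^2<\infty$ because $p\in L^{1+\eta}$. Thus $\KL(p^{(s)}\|\gamma)\le Ck$, and the Cauchy--Schwarz inequality gives
\[\E_p\big[\one_{A_s}\log_+(Lr_s)\big]\le C\big(ks^{-\eta}+s^{-\eta/2}+s^{-2}\big).\]
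By \eqref{eq:kl}, $\KL_{N+k}(p)\le Ck^2s^{-\eta/2}$. Both errors therefore decay exponentially along the depths $(d+3)k$, and by monotonicity along all depths.

\emph{Necessity for exponential decay.} Suppose $F_N\in\cF_N$ and $q_N=F_N\#\gamma$ satisfy $\TV(p,q_N)\le Ce^{-cN}$. Then $p$ has a density. By \eqref{eq:upper}, $q_N\le p/2$ on $\{p>2K^d\}$, so
\[p\big(\{p>2^{dN+1}\}\big)\le2Ce^{-cN}.\]
Summing over $N$ shows that $\int p^{1+\eta}=\E_pp^\eta<\infty$ whenever $\eta d\log2<c$.

Next, fix a centered ball $D$ with $p(D)\ge\frac34$ and $\gamma(D)\ge\frac34$. For large $N$, we have $q_N(D)\ge\frac12$, so $F_N$ maps some point of $D$ into $D$. Hence $\|F_N(z)\|\le L(\|z\|+C)$ for all $z$, and
\[p(\|x\|>2^N)\le Ce^{-cN}+\gamma\big(\|z\|>(4/3)^N-C\big)\le C'e^{-cN}.\]
Thus $\E_p\|x\|^\eta<\infty$ for the same $\eta$, which completes (b). If $\KL_N(p)$ decays exponentially, then so does $\TV_N(p)$ by Pinsker's inequality, and $p\in L^{1+\eta}$ for some $\eta>0$. The second moment is finite by the first part of the proof. This completes (a).
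\end{proof}

\subsection{Proof of \textbf{Corollary} \ref{cor:source}}
\begin{proof}
The TV bounds in \textbf{Theorems} \ref{thm:renyi} and \ref{thm:char} are attained by a flow from \textbf{Theorem} \ref{thm:pointwise}, possibly followed by dilations by $3/2$. The dilation by $2/3$ is also a residual block. So each of these flows has an inverse that is a residual flow of at most twice the depth. Choose such flows $F_1$ and $F_2$ with TV error at most $\delta/2$ for $q_{\mathrm{source}}$ and $p_{\mathrm{target}}$, respectively. Since TV is invariant under bijections, $F=F_2\circ F_1^{-1}$ satisfies
\[\TV(F\#q_{\mathrm{source}},p_{\mathrm{target}})\le\TV(q_{\mathrm{source}},F_1\#\gamma)+\TV(F_2\#\gamma,p_{\mathrm{target}})\le\delta.\qedhere\]
\end{proof}

\subsection{Proof of \textbf{Proposition} \ref{prop:relu}}
\begin{proof}
Write $G_n\Rightarrow G$ if $G_n\to G$ locally uniformly and $\nabla G_n\to\nabla G$ in measure on bounded sets.

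Let $f$ be $\frac12$-Lipschitz. Mollify it at scale $1/n$ and multiply by $1-1/n$. Interpolate the result linearly on the standard triangulation of a grid in $[-n,n]^d$. Choose the grid so fine that the values and the Jacobians, in operator norm, change by at most $1/(2n)$. Finally, precompose with the projection onto the cube. The resulting map $f^{(n)}$ is $\frac12$-Lipschitz on $\R^d$, and $f^{(n)}\Rightarrow f$. It is continuous and piecewise affine with finitely many pieces, so it is a finite ReLU network \citep[Theorem 2.1]{arora2018}.

Suppose $G_n\to G$ locally uniformly, where the $G_n$ are uniformly bi-Lipschitz bijections. If $a_n\to a$ locally in measure, then $a_n\circ G_n\to a\circ G$ locally in measure. To see this, use Lusin's theorem to replace $a$ by a continuous function outside a small set, and note that preimages of small sets under $G_n$ and $G$ are uniformly small. By the chain rule, the convergence $\Rightarrow$ of uniformly bi-Lipschitz bijections is therefore preserved by composition and inversion.

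Given $F\in\cF_N$, replace every $f_i$ by $f_i^{(n)}$ to obtain $F_n\in\cF_N$. Then $F_n^{-1}\Rightarrow F^{-1}$. For $q_n=F_n\#\gamma$ and $q=F\#\gamma$, we get
\[\log q_n=\log\gamma(F_n^{-1})+\log|\det\nabla F_n^{-1}|\ \longrightarrow\ \log q\]
locally in measure, with $|\log q_n(x)|\le C(1+\|x\|^2)$ uniformly in $n$. Scheff\'e's lemma gives $\TV(q_n,q)\to0$. If $\KL(p\|q)<\infty$, then $p$ has a density and a finite second moment, as shown in Section \ref{app:char}. Dominated convergence then gives $\KL(p\|q_n)\to\KL(p\|q)$.
\end{proof}

\end{document}
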